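\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\alg}[1]{\mathbf{#1}}
\newcommand{\algA}{\alg A}
\newcommand{\algB}{\alg B}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\SMP}{SMP}
\DeclareMathOperator{\HSP}{HSP}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Con}{Con}
\DeclareMathOperator{\Cube}{Cube}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\qw}{qw}
\DeclareMathOperator{\qr}{qr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\title{Bounded-variable definability in constraint languages\\ with few subpowers}
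\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{quantifier width} of a primitive positive (pp) formula is the number of distinct variables that it quantifies, where a variable may be quantified many times. Bul\'in and Kompatscher proved that a constraint language with few subpowers has pp-definitions of polynomial length if its polymorphism algebra generates a residually finite variety. Their formulas can be written with bounded quantifier width. We prove a converse. For a language $\Gamma$ with few subpowers, the variety is residually finite if and only if every language pp-bi-interpretable with $\Gamma$ has pp-definitions of bounded quantifier width. Otherwise, one of these languages needs $\Omega(n)$ variables to define its $n$-ary relations, however long the formulas are. A third equivalent condition is that $\Gamma$ has only $2^{O(n)}$ critical relations of arity $n$. The passage to a bi-interpretable language cannot be omitted in general, but it is unnecessary for Mal'tsev algebras with a nonabelian supernilpotent congruence. In particular, the subgroups of the $n$-th power of a finite group can be defined with boundedly many variables if its Sylow subgroups are abelian, and require $\Omega(n)$ variables otherwise.
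\end{abstract}

\section{Introduction}

An instance of a constraint satisfaction problem lists some variables and restricts the values that small groups of them may take. In the problem $\CSP(\Gamma)$, the restrictions come from a fixed \emph{constraint language} $\Gamma$, a finite set of relations on a finite domain. If we hide some variables of an instance, its solutions induce a relation on the remaining ones. The relations obtained in this way are the \emph{primitive positive (pp-) definable} ones. They are the gadgets used in reductions between CSPs, and they are also the subpowers of the \emph{polymorphism algebra} of $\Gamma$; see the survey \cite{BKW}.

A language has \emph{few subpowers} if it pp-defines only $2^{n^{O(1)}}$ relations of arity $n$. Such languages have tractable CSPs \cite{BIMMVW,IMMVW}, and they include 2-SAT, linear equations over finite fields, and coset constraints over finite groups. Bul\'in and Kompatscher \cite{BK} conjectured that they all have \emph{short} pp-definitions, that is, definitions of length polynomial in the arity. They proved this when the polymorphism algebra generates a \emph{residually finite} variety, and they remarked that this hypothesis has had little role in the theory of constraint satisfaction.

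The formulas of \cite{BK} have a second property besides being short. They are conjunctions of formulas that read the free variables one at a time and keep a running value, as one does when evaluating a sum. Each running value can be forgotten once the next is known. So boundedly many quantified variables suffice if we may reuse them. We call the number of distinct quantified variables the \emph{quantifier width} of a formula, and we ask how far this second property extends.

\begin{question}\label{q:main}
When does a constraint language with few subpowers define all of its pp-definable relations by formulas of bounded quantifier width?
\end{question}

Having few subpowers, having short definitions and residual finiteness are all invariant under pp-bi-interpretations, which are reversible changes in the encoding of the domain. Our main result, Theorem~\ref{thm:main}, answers Question~\ref{q:main} at the same level of invariance. The quantifier width is bounded in every encoding if and only if the variety is residually finite. If it is not, then some encoding requires width $\Omega(n)$, with no restriction on the length of the formulas. The theorem also characterizes residual finiteness by counting, in the manner of the definition of few subpowers: it holds exactly when there are $2^{O(n)}$ \emph{critical} relations of arity $n$. Corollary~\ref{cor:tri} sorts the languages with few subpowers into three classes, according to whether the quantifier rank in the worst encoding is bounded, logarithmic, or at least linear.

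The change of encoding is needed in general (Example~\ref{ex:BM}). It is not needed for a Mal'tsev algebra that has a subalgebra with a nonabelian supernilpotent congruence (Theorem~\ref{thm:super}). This settles Question~\ref{q:main} for every finite group and every finite ring (Corollary~\ref{cor:groups}). It also gives a language on four elements, the least possible number, that has few subpowers and quantifier width $\Theta(n)$. These bounds are consistent with the conjecture of \cite{BK}, but they show that no proof of it can use only formulas with a bounded running value.

The earlier lower bounds known to us concern the size of definitions. Some come from counting relations \cite{LW,BK,Kal}, and those of Willard \cite{Wil} let the language vary. Counting alone cannot bound the quantifier width, since a formula without quantifiers may already have any number of conjuncts. Our upper bound in the residually finite case is a rearrangement of the construction of \cite{BK}, which builds on Kearnes and Szendrei \cite{KS}. Our contribution lies mainly in the lower bounds. They use parity constraints on an expander, a device that goes back to Tseitin \cite{Tse} and is standard in proof complexity and finite model theory \cite{BW,ABD}. There one shows that a given system of equations is hard. Here we must exclude \emph{every} formula that defines a given relation, and over an affine algebra this is impossible (Example~\ref{ex:lin}). The new step is a commutator argument which shows that $w$ quantified variables of an arbitrary formula can detect only $O(w)$ edges of the expander. Nonabelian supernilpotent congruences were previously identified as an obstruction to natural dualities, for groups by Quackenbush and Szab\'o \cite{QS} and for Mal'tsev algebras by Bentz and Mayr \cite{BM}.

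\subsection*{Organization of the paper}

Section~\ref{sec:prelim} defines quantifier width and treats the two basic examples. Section~\ref{sec:tools} collects what we need about critical relations and the commutator. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, and the results on supernilpotent congruences, groups and rings in Section~\ref{sec:super}. Section~\ref{sec:smp} gives a consequence for the subpower membership problem, and Section~\ref{sec:disc} discusses the limits of our results.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\proj_I R$ for the projection of a relation $R$ to a set $I$ of coordinates. All relations are nonempty. A \emph{pp-formula} over $\Gamma$ is built from relations of $\Gamma$ and equalities by conjunction and existential quantification. It need not be in prenex form. We write $\langle\Gamma\rangle$ for the set of relations defined by such formulas.

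The \emph{polymorphism algebra} $(A;\Pol(\Gamma))$ carries all operations on the domain $A$ that preserve the relations of $\Gamma$. Its invariant relations, or \emph{subpowers}, are exactly the members of $\langle\Gamma\rangle$ \cite{BKW}. More generally, $\Gamma$ is a \emph{relational basis} of a finite algebra $\algA$ if $\langle\Gamma\rangle$ is the set of subpowers of $\algA$. A \emph{factor} of $\algA$ is a quotient of a subalgebra. As in \cite{BK}, the variety $\HSP(\algA)$ is \emph{residually finite} if it has finitely many subdirectly irreducible members up to isomorphism, and these are finite.

A finite algebra $\algA$ has few subpowers if and only if it has a \emph{$k$-edge term} for some $k\ge2$, and then $\HSP(\algA)$ is congruence modular \cite{BIMMVW}. We will not need the identities that define edge terms. Mal'tsev terms and near-unanimity terms both give rise to them. Every finite algebra with few subpowers has a finite relational basis \cite{AMM}.

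Two languages are \emph{pp-bi-interpretable} if and only if their polymorphism clones are isomorphic; see \cite{BP} and \cite[Section~3.1]{BK}. Thus, if $\algA$ is the polymorphism algebra of $\Gamma$, the languages pp-bi-interpretable with $\Gamma$ are the relational bases of the finite algebras $\alg D$ with $\HSP(\alg D)=\HSP(\algA)$. The reader may take this as the definition.

\subsection{Quantifier width and quantifier rank}

We assume that the free variables of a defining formula are not quantified anywhere in it. They may occur any number of times, and they are not counted.

\begin{definition}
The \emph{quantifier width}, or simply \emph{width}, of a pp-formula is the number of distinct variables quantified in it. Its \emph{quantifier rank} is the greatest nesting depth of its quantifiers. We let $\qw_\Gamma(n)$ be the least $w$ such that every relation in $\langle\Gamma\rangle$ of arity at most $n$ has a pp-definition over $\Gamma$ of width at most $w$. We define $\qr_\Gamma(n)$ in the same way from the quantifier rank.
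\end{definition}

Naming each quantified variable by its depth shows that $\qw_\Gamma(n)\le\qr_\Gamma(n)$. For prenex formulas, width $w$ corresponds to treewidth less than $w$ of the graph that joins two quantified variables when they share an atom; see \cite{KV2}.

\begin{lemma}\label{lem:basis}
If $\langle\Gamma\rangle=\langle\Delta\rangle$, then $\qw_\Gamma-\qw_\Delta$ and $\qr_\Gamma-\qr_\Delta$ are bounded.
\end{lemma}

\begin{proof}
Replace each atom over one language by a fixed definition over the other. All these definitions can share one finite set of new quantified variables.
\end{proof}

We may therefore write $\qw_{\algA}$ and $\qr_{\algA}$ in asymptotic statements about a finite algebra $\algA$ with few subpowers.

\subsection{Two basic examples}

\begin{example}\label{ex:lin}
Let $\Gamma$ consist of the relations $x+y=z$, $x=0$ and $x=1$ on $\Z_2$. Put $\psi_1(y)\equiv(y=x_1)$ and
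\[
\psi_j(y)\equiv\exists y'\,\bigl(\psi_{j-1}(y')\wedge y'+x_j=y\bigr),
\]
where $\psi_{j-1}(y')$ is obtained from $\psi_{j-1}(y)$ by exchanging the names $y$ and $y'$. Then $\psi_j(y)$ expresses $y=x_1+\dots+x_j$. Conjunctions need no further variables, so $\qw_\Gamma(n)\le2$. In particular, bounded quantifier width is different from bounded width of $\CSP(\Gamma)$.
\end{example}

The second example is that of near-unanimity polymorphisms. It is the only case in which one can do better than width two or logarithmic rank.

\begin{proposition}\label{prop:NU}
If $\Gamma$ has a near-unanimity polymorphism, then $\qr_\Gamma$ is bounded, and $\qr_\Delta=0$ for some $\Delta$ with $\langle\Delta\rangle=\langle\Gamma\rangle$. Otherwise $\qr_\Gamma(n)=\Omega(\log n)$, and $\qw_\Gamma(n)\ge2$ for all large $n$.
\end{proposition}

\begin{proof}
In the first case every relation in $\langle\Gamma\rangle$ is the conjunction of its projections of bounded arity \cite{BaP}, and the claim follows from Lemma~\ref{lem:basis}.

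In the second case let $m\ge3$, and consider tuples indexed by $[m]\times A^2$. Put $g_i(j,x,y)=y$ if $i=j$, and $g_i(j,x,y)=x$ otherwise. The subpower $R$ generated by $g_1,\dots,g_m$ omits the tuple $t(j,x,y)=x$, since there is no $m$-ary near-unanimity polymorphism. On any set of fewer than $m$ coordinates, $t$ agrees with some $g_i$.

Let $r\ge2$ bound the arities in $\Gamma$. If a formula of rank $\rho$ fails under an assignment, then the values of at most $r|A|^\rho$ free variables already force it to fail. This follows by induction: at a conjunction choose one failing conjunct, and at a quantifier take the union over its $|A|$ values. So every definition of $R$ satisfies $r|A|^\rho\ge m$, which gives the bound on the rank. Finally, if $y$ is the only quantified variable of a formula, then each subformula $\exists y\,\psi$ can be moved out of the scope of the other quantifiers. Hence a formula of width one is equivalent to one of rank one.
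\end{proof}

\section{Tools from universal algebra}\label{sec:tools}

\subsection{Critical relations}

A subpower $R\le\algA^n$ is \emph{critical} if it depends on all its coordinates and is not an intersection of strictly larger subpowers. It has the \emph{parallelogram property} if, for every partition of the coordinates into two parts, $(x,y),(x,y'),(x',y)\in R$ implies $(x',y')\in R$. Part (a) of the next theorem is due to Kearnes and Szendrei \cite{KS}, and is stated in this form in \cite[Theorem~4.1]{BK}. Part (b) is shown in the proof of \cite[Lemma~4.2]{BK}.

\begin{theorem}\label{thm:critical}
Let $\algA$ be a finite algebra with a $k$-edge term.
\begin{enumerate}
\item[(a)] Every critical relation of arity at least $k$ has the parallelogram property.
\item[(b)] Every $R\le\algA^n$ is the conjunction of its projections to fewer than $k$ coordinates and of $O(n)$ critical relations, each applied to a subset of the coordinates.
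\end{enumerate}
\end{theorem}

\subsection{The commutator}

For the rest of this section, all algebras lie in a congruence modular variety. If $h\colon\alg P\to\alg R$ is a surjective homomorphism and $\alpha\in\Con(\alg P)$, then $h(\alpha)$ denotes the congruence of $\alg R$ with preimage $\alpha\vee\ker h$. A congruence $\mu$ is \emph{abelian} if $[\mu,\mu]=0$. We use the following facts from \cite[Chapters~4--6]{FM}.

\begin{enumerate}
\item[(C1)] The commutator is symmetric, distributes over joins, and satisfies $[\alpha,\beta]\le\alpha\wedge\beta$. For surjective $h$ we have $h([\alpha,\beta])=[h(\alpha),h(\beta)]$.
\item[(C2)] An abelian congruence permutes with every congruence.
\item[(C3)] The variety has a \emph{difference term} $d$. It satisfies $d(x,x,y)=y$. Every class $L$ of an abelian congruence, with any chosen element $0\in L$, is an abelian group in which $d(x,y,z)=x-y+z$.
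\item[(C4)] If $\mu\le\nu$ are congruences of $\algB$ with $[\mu,\nu]=0$, then $d$ is a homomorphism from $\{(x,y,z)\in B^3\mid x\mathrel\mu y\mathrel\nu z\}$ to $\algB$ \cite[Proposition~5.7]{FM}.
\end{enumerate}

If $\mu$ is an abelian congruence of $\algB$, then coordinatewise congruence modulo $\mu$ is an abelian congruence of every subpower of $\algB$. Residual finiteness enters through a theorem of Freese and McKenzie.

\begin{theorem}[\cite{FM81}, {\cite[Theorem~10.15]{FM}}]\label{thm:FM}
Let $\algA$ be a finite algebra in a congruence modular variety. Then $\HSP(\algA)$ is not residually finite if and only if some factor $\algB$ of $\algA$ has congruences $\mu,\nu$ with
\begin{equation}\label{eq:bad}
0\ne\mu\le[\nu,\nu]\qquad\text{and}\qquad[\mu,\nu]=0.
\end{equation}
\end{theorem}

In \cite{FM} the obstruction is a subalgebra with congruences $\mu\le[\nu,\nu]$ such that $[\mu,\nu]<\mu$. Factoring by $[\mu,\nu]$ gives the form above.

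Let $T\le\alg R\times\alg D$ be subdirect. The \emph{neighbours} of $r\in R$ are the elements $s$ with $(r,s)\in T$. The \emph{linkedness congruence} of $T$ on $\alg R$ is the transitive closure of having a common neighbour. Without the parallelogram property, linked elements can have different neighbours. The next lemma excludes this within an abelian congruence.

\begin{lemma}\label{lem:transfer}
Let $T\le\alg R\times\alg D$ be subdirect, with linkedness congruence $\theta$ on $\alg R$. If $(r,r')\in\theta\wedge\zeta$ for an abelian congruence $\zeta$ of $\alg R$, then $r$ and $r'$ have the same neighbours.
\end{lemma}

\begin{proof}
Let $\rho,\delta\in\Con(\alg T)$ be the kernels of the projections to $\alg R$ and $\alg D$. Then $\rho\wedge\delta=0$, and $\rho\vee\delta$ is the preimage of $\theta$. Let $\xi$ be the preimage of $\theta\wedge\zeta$, and put $\beta=\xi\wedge\delta$. Since $\rho\le\xi\le\rho\vee\delta$, modularity gives $\xi=\rho\vee\beta$. By (C1), $[\beta,\beta]\le[\xi,\xi]\wedge\delta\le\rho\wedge\delta=0$. Hence $\xi=\beta\circ\rho$ by (C2).

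Let $s$ be a neighbour of $r$, and choose a neighbour $s'$ of $r'$. The elements $(r,s)$ and $(r',s')$ of $T$ are $\xi$-related. So some element of $T$ is $\delta$-related to the first and $\rho$-related to the second. This element is $(r',s)$. The other inclusion is symmetric.
\end{proof}

\subsection{The sum congruence}\label{sec:sum}

Suppose that $\algB,\mu,\nu$ satisfy \eqref{eq:bad}. Then $\mu\le\nu$, so $\mu$ is abelian. Fix a $\mu$-class $L$ with more than one element and an element $0\in L$, and regard $L$ as a group by (C3). For a finite set $I$, let $\algB^I(\nu)\le\algB^I$ consist of the tuples whose entries lie in a single $\nu$-class. The following is a version of the construction by which Freese and McKenzie obtain large subdirectly irreducible algebras \cite{FM81}.

\begin{lemma}\label{lem:sum}
For every $n\ge1$, the algebra $\algB^n(\nu)$ has a congruence $\sigma_n$ such that $\sigma_n$-related tuples are coordinatewise $\mu$-related, and such that $x,y\in L^n$ are $\sigma_n$-related if and only if $\sum_ix_i=\sum_iy_i$.
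\end{lemma}

\begin{proof}
Let $\alg W$ be the algebra of pairs $(x,y)$ of coordinatewise $\mu$-related tuples from $B^n(\nu)$. For such a pair put $z_0=y_1$ and $z_i=d(x_i,y_i,z_{i-1})$. Then $z_i\mathrel\mu d(y_i,y_i,z_{i-1})=z_{i-1}$, so all $z_i$ lie in the $\nu$-class of the entries of $y$. By (C4) and induction, each map $(x,y)\mapsto z_i$ is a homomorphism $\alg W\to\algB$. Hence $\sigma_n=\{(x,y)\in W\mid z_n=y_1\}$ is a compatible relation, and it is reflexive.

The term $d$ is a Mal'tsev operation on every $\mu$-class. Applying it to the pairs $(x,x),(x,y),(y,y)$ shows that $\sigma_n$ is symmetric, and applying it to $(x,y),(y,y),(y,y')$ shows that it is transitive. For $x,y\in L^n$ we have $z_n=y_1+\sum_i(x_i-y_i)$.
\end{proof}

\section{Main result}\label{sec:main}

\subsection{Residually finite varieties}

We first recast the construction of \cite[Lemma~4.5 and Theorem~4.6]{BK} so as to keep track of the variables. For groups, the states that appear below are those of the minimal trellis of a group code \cite{FT}.

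\begin{lemma}\label{lem:upper}
Let $\algA$ be a finite algebra with a $k$-edge term such that $\HSP(\algA)$ is residually finite.
\begin{enumerate}
\item[(a)] Over any fixed relational basis, every $R\le\algA^n$ has a pp-definition with width $O(1)$, rank $O(\log n)$, and $O(n^{\max(2,k-1)})$ atoms.
\item[(b)] $\algA$ has $2^{O(n)}$ critical relations of arity $n$.
\item[(c)] Some finite power of $\algA$ has a relational basis $\Delta$ with $\qw_\Delta(n)\le2$ for all $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\ell\ge1$ such that every subdirectly irreducible member of $\HSP(\algA)$ is isomorphic to a factor of $\algA^\ell$. Let $R$ be critical of arity $n\ge k$. For $0\le j\le n$, let $\theta_j$ relate two tuples of $\proj_{[j]}R$ if one suffix extends both of them to members of $R$. By the parallelogram property, $\theta_j$ is a congruence, and related tuples have the same extensions. Put $\alg S_j=(\proj_{[j]}R)/\theta_j$. The algebras $\alg S_0$ and $\alg S_n$ are trivial.

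We claim that $\alg S_j$ is subdirectly irreducible for $0<j<n$. As $R$ is critical, some tuple $t\notin R$ lies in every subpower properly containing $R$. As $R$ depends on each coordinate, $t$ can be moved into $R$ by a change in any one prescribed coordinate. Split $t=(t',t'')$ after position $j$. Then $t'\in\proj_{[j]}R$, and $(s,t'')\in R$ for some $s$. We have $(t',s)\notin\theta_j$, because $t\notin R$. If $\theta>\theta_j$ is a congruence, then closing the prefixes of $R$ under $\theta$ gives a strictly larger subpower. This subpower contains $t$, and so $(t',s)\in\theta$. The claim follows.

Let $T_j\le\alg S_{j-1}\times\algA\times\alg S_j$ consist of the triples $(\proj_{[j-1]}r/\theta_{j-1},\,r_j,\,\proj_{[j]}r/\theta_j)$ with $r\in R$. Then $R$ is defined by
\begin{equation}\label{eq:path}
\exists y_0\dots\exists y_n\ \bigwedge_{j=1}^nT_j(y_{j-1},x_j,y_j).
\end{equation}
Indeed, every tuple of $R$ satisfies \eqref{eq:path}. Conversely, given a satisfying assignment, we show by induction that $(x_1,\dots,x_j)$ lies in $\proj_{[j]}R$ and has class $y_j$. Let $r\in R$ witness the $j$-th atom. Its prefix of length $j-1$ is $\theta_{j-1}$-related to $(x_1,\dots,x_{j-1})$, so $(x_1,\dots,x_j,r_{j+1},\dots,r_n)\in R$. This gives the induction step.

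Each $\alg S_j$ is a factor of $\algA^\ell$, up to isomorphism. Taking preimages, we may let each $y_j$ be an $\ell$-tuple of variables and each $T_j$ a subpower of $\algA$ of arity $2\ell+1$. So $R$ is determined by a word of length $n$ over a fixed finite alphabet, which proves (b).

For (a), put $\psi_{j-1,j}(y,y')\equiv T_j(y,x_j,y')$, and for $j-i\ge2$ put
\[
\psi_{i,j}(y,y')\equiv\exists y''\,\bigl(\psi_{i,l}(y,y'')\wedge\psi_{l,j}(y'',y')\bigr),\qquad l=\lfloor(i+j)/2\rfloor .
\]
By permuting the names $y,y',y''$ we write $\exists y\exists y'\,\psi_{0,n}$ with $3\ell$ quantified variables. It is equivalent to \eqref{eq:path} and has $n$ atoms and rank $O(\log n)$. Now apply Theorem~\ref{thm:critical}(b), and replace the atoms of bounded arity by definitions over the given basis.

For (c), apply the construction to $\algA^\ell$ in place of $\algA$, so that each $y_j$ is a single variable. Let $\Delta$ consist of the subpowers of $\algA^\ell$ of arity at most $\max(3,k-1)$. As in Example~\ref{ex:lin}, formula \eqref{eq:path} can be written over $\Delta$ with two quantified variables. Theorem~\ref{thm:critical}(b) extends this to all subpowers.
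\end{proof}

\subsection{A lower bound on quantifier width}

Marcus, Spielman and Srivastava \cite{MSS} construct, by repeated 2-lifts of $K_{3,3}$, a simple bipartite 3-regular graph on $6\cdot2^i$ vertices with second eigenvalue at most $2\sqrt2$, for every $i\ge0$. From now on, $G=(V,E)$ is one of these graphs, with sides $V_1$ and $V_2$. Since $(3-2\sqrt2)/2>1/12$, the spectral bound on edge expansion \cite[Theorem~2.4]{HLW} shows that
\begin{equation}\label{eq:exp}
\text{every $U\subseteq V$ with $|U|\le|V|/2$ has at least $|U|/12$ edges leaving it.}
\end{equation}
By K\H onig's theorem, we can fix a proper colouring of the edges by $1,2,3$. Let $e_j(v)$ be the edge of colour $j$ at $v$.

For an abelian group $L$, define $\partial\colon L^E\to L^V$ by $(\partial p)_v=\sum_{j}p_{e_j(v)}$. Call $\lambda\in L^V$ \emph{balanced} if its sums over $V_1$ and over $V_2$ agree. As $G$ is connected, the image of $\partial$ is the set of balanced vectors. We write $b\mathbf 1_i$ for the vector with entry $b$ at the index $i$ and $0$ elsewhere.

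\begin{definition}
Let $\algB$ be a finite algebra in a congruence modular variety, let $X$ be finite, and let $c\ge1$. A relation $R\le\algB^X$ is a \emph{$c$-parity relation on $G$} if there are a nontrivial abelian group $L$, a map $\tau\colon L^V\to B^X$, and congruences $\zeta$ and $\eta_e$ $(e\in E)$ of the algebra $\alg R$ with the following properties.
\begin{enumerate}
\item[(P1)] Each coordinate of $\tau(\lambda)$ depends on at most one entry of $\lambda$, and $\tau(\lambda)\in R$ if and only if $\lambda$ is balanced.
\item[(P2)] The congruence $\zeta$ is abelian. If $p,p'\in L^E$ differ only at $e$, then $(\tau(\partial p),\tau(\partial p'))\in\zeta\wedge[\eta_e,\eta_e]$.
\item[(P3)] For each $e$, there are fewer than $c$ edges $f\ne e$ with $[\eta_e,\eta_f]\ne0$.
\end{enumerate}
\end{definition}

The next lemma is the heart of the paper. We state it for multi-sorted pp-formulas over a variety. In such a formula each variable ranges over a finite member of the variety, and an atom may be any subalgebra of the corresponding product.

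\begin{lemma}\label{lem:lower}
Let $R\le\algB^X$ be a $c$-parity relation on $G$, and let $\phi$ be a multi-sorted pp-definition of $R$ over a congruence modular variety containing $\algB$. Suppose that the quantified variables range over algebras with at most $q$ elements, and that each atom contains at most $|V|/2$ variables from $X$. Then the width of $\phi$ exceeds $|V|/(48cq)$.
\end{lemma}

\begin{proof}
Fix $0\ne b\in L$ and $v_0\in V_1$. Put $\lambda=b\mathbf 1_{v_0}$ and $t=\tau(\lambda)$, so that $t\notin R$. The imbalance can be repaired at any vertex: the tuples
\[
r_v=\tau(\lambda-b\mathbf 1_v)\quad(v\in V_1),\qquad r_v=\tau(\lambda+b\mathbf 1_v)\quad(v\in V_2)
\]
lie in $R$. By (P1), at each coordinate at most one of them differs from $t$. For an edge $e=uv$, the arguments of $\tau$ in $r_u$ and $r_v$ differ by $\partial(b\mathbf 1_e)$. So (P2) gives
\begin{equation}\label{eq:edge}
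(r_u,r_v)\in\zeta\wedge[\eta_e,\eta_e].
\end{equation}

Suppose that $\phi$ has width $w\le|V|/(48cq)$. We will show that $t$ satisfies $\phi$, a contradiction. Rename the quantified variables so that different quantifiers bind different variables, and let $Y$ be the resulting set of quantified variables. Every subformula has at most $w$ free variables from $Y$. Let $S$ be the algebra of assignments to $X\cup Y$ that satisfy all atoms of $\phi$. Then $\proj_XS=R$.

Let $Z\subseteq Y$ with $|Z|\le w$, and put $\alg S_Z=\proj_ZS$; for $Z=\emptyset$ this is a one-element algebra. The relation $\proj_{X\cup Z}S\le\alg R\times\alg S_Z$ is subdirect. Let $\theta_Z$ be its linkedness congruence on $\alg R$, let $F_Z(v)\subseteq S_Z$ be the set of neighbours of $r_v$, and let
\[
E_Z=\{uv\in E\mid(r_u,r_v)\notin\theta_Z\}.
\]

\medskip\noindent\emph{Claim 1: $|E_Z|\le cw(q-1)$.}
The algebra $\alg S_Z$ is a subdirect product of at most $w$ algebras, each with a congruence lattice of length at most $q-1$. In a finite modular lattice, the codimension of a meet is at most the sum of the codimensions. So $\Con(\alg S_Z)$ has length at most $w(q-1)$. Since $\alg R/\theta_Z$ is a homomorphic image of $\alg S_Z$, the same bound holds for the interval above $\theta_Z$ in $\Con(\alg R)$.

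By (P3), we can greedily choose $e_1,\dots,e_m\in E_Z$ with $m\ge|E_Z|/c$ and $[\eta_{e_i},\eta_{e_j}]=0$ for $i\ne j$. If $\eta_{e_i}\le\theta_Z\vee\eta_{e_1}\vee\dots\vee\eta_{e_{i-1}}$ for some $i$, then (C1) gives
\[
[\eta_{e_i},\eta_{e_i}]\le[\eta_{e_i},\theta_Z]\vee\bigvee_{j<i}[\eta_{e_i},\eta_{e_j}]\le\theta_Z .
\]
By \eqref{eq:edge}, this contradicts $e_i\in E_Z$. Hence the congruences $\theta_Z\vee\eta_{e_1}\vee\dots\vee\eta_{e_i}$, for $0\le i\le m$, increase strictly. So $m\le w(q-1)$, which proves the claim.

\medskip\noindent\emph{Claim 2: $F_Z(v)$ takes the same value $H_Z$ for more than half of the vertices $v$.}
By \eqref{eq:edge} and Lemma~\ref{lem:transfer}, $F_Z$ is constant on each connected component of $(V,E\setminus E_Z)$. All edges leaving a component belong to $E_Z$. By \eqref{eq:exp} and Claim~1, the components with at most $|V|/2$ vertices together contain at most $24|E_Z|<|V|/2$ vertices. So some component has more than $|V|/2$ vertices, which proves the claim.

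\medskip
The sets $H_Z$ are nonempty. If $Z\subseteq Z'$ and $|Z'|\le w$, then some vertex $v$ belongs to both majorities, and therefore
\begin{equation}\label{eq:consistent}
H_Z=F_Z(v)=\proj_ZF_{Z'}(v)=\proj_ZH_{Z'}.
\end{equation}

\medskip\noindent\emph{Claim 3: If $\psi$ is a subformula of $\phi$ and $Z$ is its set of free variables from $Y$, then $(t,s)$ satisfies $\psi$ for every $s\in H_Z$.}
Let $\psi$ be an atom. At most $|V|/2$ of the tuples $r_v$ differ from $t$ on a variable of $\psi$. So there is a vertex $v$ with $F_Z(v)=H_Z$ such that $r_v$ agrees with $t$ on these variables. The assignment $(r_v,s)$ extends to a member of $S$, so it satisfies $\psi$, and hence so does $(t,s)$.

For a conjunction, \eqref{eq:consistent} lets us restrict $s$ to the free variables of each conjunct and use induction. For $\psi\equiv\exists y\,\psi'$ with $y$ free in $\psi'$, it lets us extend $s$ to a member of $H_{Z\cup\{y\}}$ and use induction. A vacuous quantifier changes nothing. This proves the claim.

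\medskip
Claim~3 with $\psi=\phi$ and $Z=\emptyset$ shows that $t$ satisfies $\phi$.
\end{proof}

\subsection{Varieties that are not residually finite}

We now construct parity relations from the obstruction \eqref{eq:bad}.

\begin{lemma}\label{lem:parity}
Let $\algB$ be a finite algebra in a congruence modular variety, with congruences $\mu,\nu$ satisfying \eqref{eq:bad}. Put $\alg C=\algB^3(\nu)/\sigma_3$. For each of the graphs $G$ there is a $1$-parity relation $R\le\alg C^V$ on $G$.
\end{lemma}

\begin{proof}
Let $L$ be as in Section~\ref{sec:sum}, and let $\alg P=\algB^E(\nu)$. Let $R$ be the image of the homomorphism $h\colon\alg P\to\alg C^V$, and define $\tau$, by
\[
h(p)_v=(p_{e_1(v)},p_{e_2(v)},p_{e_3(v)})/\sigma_3,\qquad\tau(\lambda)_v=(\lambda_v,0,0)/\sigma_3 .
\]
By Lemma~\ref{lem:sum}, $h(p)=\tau(\lambda)$ holds if and only if $p\in L^E$ and $\partial p=\lambda$. This gives (P1).

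Let $\alpha_e\in\Con(\alg P)$ relate the tuples that agree outside $e$, and put $\eta_e=h(\alpha_e)$. For $e\ne f$ we have $\alpha_e\wedge\alpha_f=0$, so $[\eta_e,\eta_f]=0$ by (C1). This gives (P3).

Let $\zeta$ be the image under $h$ of coordinatewise congruence modulo $\mu$. It is abelian by (C1), and it relates all tuples in $h(L^E)$. Let $p,p'\in L^E$ differ only at $e$, and let $\pi\colon\alg P\to\algB$ be the projection to $e$. It is surjective and $\pi(\alpha_e)\ge\nu$, so $\pi([\alpha_e,\alpha_e])\ge[\nu,\nu]\ge\mu$. By modularity,
\[
(p,p')\in\alpha_e\wedge\bigl([\alpha_e,\alpha_e]\vee\ker\pi\bigr)=[\alpha_e,\alpha_e]\vee(\alpha_e\wedge\ker\pi)=[\alpha_e,\alpha_e].
\]
Applying $h$ gives (P2).
\end{proof}

The same obstruction produces many critical relations over the original algebra.

\begin{lemma}\label{lem:count}
Let $\algA$ be a finite algebra with a $k$-edge term such that $\HSP(\algA)$ is not residually finite. If $2n\ge k$, then $\algA$ has at least $n!$ critical relations of arity $2n$.
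\end{lemma}

\begin{proof}
Take a factor $\algB=\alg S/\rho$, with $\alg S\le\algA$, that satisfies \eqref{eq:bad}, and let $L$ be as in Section~\ref{sec:sum}. Let $I$ be the disjoint union of two $n$-element sets $I_1,I_2$, and let $H\le L^I$ be the group of vectors whose sums over $I_1$ and $I_2$ agree. For a perfect matching $M=\{u_1v_1,\dots,u_nv_n\}$ between $I_1$ and $I_2$, put
\[
R_M=\{x\in B^I\mid(x_{u_1},\dots,x_{u_n})\mathrel{\sigma_n}(x_{v_1},\dots,x_{v_n})\}\le\algB^I .
\]
Then $R_M\cap L^I=H$. Since $\sigma_n$ is reflexive, for all $e\in M$ and $(x,y)\in\nu$ the relation $R_M$ contains the tuple that is $y$ on $e$ and $x$ elsewhere. In particular, it contains the constant tuples.

Fix $t\in L^I\setminus H$ and a preimage $\hat t\in S^I$. Let $\hat R_M\subseteq S^I$ be the preimage of $R_M$, and choose $Q_M\le\algA^I$ maximal subject to $\hat R_M\subseteq Q_M$ and $\hat t\notin Q_M$. Every larger subpower contains $\hat t$, and $\hat t$ can be moved into $\hat R_M$ by a change in any one prescribed coordinate. Hence $Q_M$ is critical. It remains to show that the $Q_M$ are distinct.

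Suppose that $Q_M=Q_{M'}$ with $M\ne M'$, and let $Q\le\algB^I$ be the image of $Q_M\cap S^I$. Then $Q\supseteq R_M\cup R_{M'}$. For $(x,y)\in\rho$, the relation $\hat R_M$ contains both the constant tuple $x$ and every tuple obtained from it by changing one entry to $y$. By the parallelogram property, $Q_M\cap S^I$ is therefore closed under changing an entry within its $\rho$-class. Thus $t\notin Q$.

Choose $e\in M$ and $f\in M'$ with exactly one common point $v$. Let $\alpha_e,\alpha_f\in\Con(\alg Q)$ relate the tuples that agree outside $e$ and outside $f$, respectively, and let $\pi\colon\alg Q\to\algB$ be the projection to $v$. Both $\pi(\alpha_e)$ and $\pi(\alpha_f)$ contain $\nu$. By (C1),
\[
\pi(\alpha_e\wedge\alpha_f)\ge\pi([\alpha_e,\alpha_f])\ge[\nu,\nu]\ge\mu .
\]
The left-hand side is the linkedness congruence on $\algB$ of $Q$, regarded as a relation between $v$ and the other coordinates. Since $Q$ contains the zero tuple, Lemma~\ref{lem:transfer} gives $b\mathbf 1_v\in Q$ for all $b\in L$. These vectors and $H$ generate $L^I$, and $Q\cap L^I$ is a subgroup by (C3). So $t\in Q$, a contradiction.
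\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a constraint language with few subpowers, and let $\algA$ be its polymorphism algebra. The following are equivalent.
\begin{enumerate}
\item[(i)] $\HSP(\algA)$ is residually finite.
\item[(ii)] Every language pp-bi-interpretable with $\Gamma$ has short pp-definitions of bounded quantifier width and logarithmic quantifier rank.
\item[(iii)] Every language $\Delta$ pp-bi-interpretable with $\Gamma$ satisfies $\qw_\Delta(n)=o(n)$.
\item[(iv)] $\langle\Gamma\rangle$ contains $2^{O(n)}$ critical relations of arity $n$.
\end{enumerate}
If these conditions fail, then $\qw_\Delta(n)=\Omega(n)$ for some language $\Delta$ on at most $|A|^4$ elements that is pp-bi-interpretable with $\Gamma$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:upper}(a), applied to each finite generator of $\HSP(\algA)$, shows that (i) implies (ii). Clearly (ii) implies (iii). Lemmas~\ref{lem:upper}(b) and~\ref{lem:count} show that (i) and (iv) are equivalent. It remains to prove the last sentence under the assumption that (i) fails.

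Take $\algB$ from Theorem~\ref{thm:FM} and $\alg C$ from Lemma~\ref{lem:parity}. The algebra $\alg D=\algA\times\alg C$ has at most $|A|^4$ elements and generates $\HSP(\algA)$. It has an edge term, so it has a finite relational basis $\Delta$, and $\Delta$ is pp-bi-interpretable with $\Gamma$.

Let $R\le\alg C^V$ be a $1$-parity relation on $G$, and put
\[
R'=\{((u,r_v))_{v\in V}\mid u\in A,\ r\in R\}\le\alg D^V .
\]
Suppose that $R'$ has a definition of width $w$ over $\Delta$. Replace its free variable at $v$ by a pair $(u,x_v)$, where $x_v$ ranges over $\alg C$ and $u$ is one new variable ranging over $\algA$, and quantify $u$. We obtain a multi-sorted definition of $R$ of width $w+1$, whose atoms have bounded arity. For all large $G$, Lemma~\ref{lem:lower} gives $w+1>|V|/(48|D|)$. Since $|V|$ takes all the values $6\cdot2^i$ and $\qw_\Delta$ is monotone, $\qw_\Delta(n)=\Omega(n)$.
\end{proof}

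Short definitions imply few subpowers \cite{BK}. Hence, among all constraint languages, condition (ii) holds for exactly those covered by the main theorem of \cite{BK}. Combining the theorem with Proposition~\ref{prop:NU} and Lemma~\ref{lem:upper}(c) gives three cases.

\begin{corollary}\label{cor:tri}
Let $\Gamma$ have few subpowers and polymorphism algebra $\algA$, and let $\Delta$ range over the languages pp-bi-interpretable with $\Gamma$. Exactly one of the following holds.
\begin{enumerate}
\item $\algA$ has a near-unanimity term. Every $\qr_\Delta$ is bounded, and some $\Delta$ needs no quantifiers.
\item $\algA$ has no near-unanimity term, and $\HSP(\algA)$ is residually finite. Every $\Delta$ has bounded quantifier width and $\qr_\Delta(n)=\Theta(\log n)$. The least bound on the width attained by any $\Delta$ is two.
\item $\HSP(\algA)$ is not residually finite. Some $\Delta$ has $\qr_\Delta(n)\ge\qw_\Delta(n)=\Omega(n)$.
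\end{enumerate}
\end{corollary}

\section{Supernilpotent congruences, groups and rings}\label{sec:super}

In Lemma~\ref{lem:parity}, the quotient by $\sigma_3$ hides three edge values and shows only their sum. With a nonabelian supernilpotent congruence we can achieve this by a projection, and so stay within the powers of the given algebra. All algebras in this section have a Mal'tsev term, which we use as the difference term.

\subsection{Cubes}

For $\alpha\in\Con(\algB)$, let $\Cube_s(\alpha)\le\algB^{\{0,1\}^s}$ be generated by the functions that have a constant value $x$ on one facet of $\{0,1\}^s$ and a constant value $y$ on the opposite facet, where $(x,y)\in\alpha$. We call its members \emph{cubes}. All entries of a cube are $\alpha$-related. Restricting a cube to a facet gives a cube, and so does copying a cube to two opposite facets in one more dimension. Write $\gamma_s(\alpha)$ for the $s$-ary higher commutator $[\alpha,\dots,\alpha]$, so that $\gamma_2(\alpha)=[\alpha,\alpha]$. We need the following facts.

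\begin{enumerate}
\item[(H1)] If two members of $\Cube_s(\alpha)$ differ at only one vertex, then their values there are $\gamma_s(\alpha)$-related. Conversely, if $(x,y)\in\gamma_s(\alpha)$, then the function with value $y$ at one vertex and $x$ elsewhere is in $\Cube_s(\alpha)$ \cite[Lemma~3.5 and Proposition~3.6]{Opr}.
\item[(H2)] $[\gamma_s(\alpha),\alpha]\le\gamma_{s+1}(\alpha)\le\gamma_s(\alpha)\le\alpha$ \cite{AM}; see also \cite[Section~5]{Opr}.
\item[(H3)] If $s\ge2$ and $\gamma_s(\alpha)=0$, then one fixed term computes the value of each cube at $\bar1=(1,\dots,1)$ from its other values \cite[Lemmas~4.1 and~4.2]{Opr}.
\end{enumerate}

The congruence $\alpha$ is \emph{supernilpotent} if $\gamma_s(\alpha)=0$ for some $s$. An algebra is supernilpotent if its largest congruence is.

\subsection{Lower and upper bounds}

\begin{theorem}\label{thm:super}
Let $\algA$ be a finite Mal'tsev algebra. If some subalgebra $\algB\le\algA$ has a supernilpotent congruence $\alpha$ that is not abelian, then $\qw_{\algA}(n)=\Omega(n)$.
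\end{theorem}

\begin{proof}
Choose $s\ge2$ with $\mu=\gamma_s(\alpha)\ne0$ and $\gamma_{s+1}(\alpha)=0$. By (H2), $\mu$ is abelian. Let $L$ be a nontrivial $\mu$-class with a chosen element $0$. For each $G$ we construct a $54$-parity relation over $\algB$ of arity less than $2^{s+1}|V|$. It is also a subpower of $\algA$, so the theorem then follows from Lemma~\ref{lem:lower} with $q=|A|$.

\medskip\noindent\emph{The relation.}
Let $o$ be the origin of $\{0,1\}^{s+1}$, and let $u_1,u_2,u_3$ be the first three unit vectors. We place a cube at each vertex of $G$ and glue the cubes along the edges:
\[
P=\{(c_v)_{v\in V}\in\Cube_{s+1}(\alpha)^V\mid c_v(u_j)=c_{v'}(u_j)\text{ for every edge $vv'$ of colour $j$}\}.
\]
Let $h$ be the projection of $P$ to $X=V\times(\{0,1\}^{s+1}\setminus\{u_1,u_2,u_3\})$, and put $R=h(P)$. Let $\tau(\lambda)\in B^X$ have the value $\lambda_v$ at $(v,o)$, for each $v$, and $0$ at all other coordinates.

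\medskip\noindent\emph{Property (P1).}
For $b\in L$, let $\delta_b$ be the $s$-dimensional cube with value $b$ at the origin and $0$ elsewhere; it is a cube by (H1). Copying it in direction $j$ gives the $(s+1)$-dimensional cube $k_j(b)$ with value $b$ at $o$ and $u_j$, and $0$ elsewhere. By (C3), cubes with entries in $L$ can be added. For $p\in L^E$ put
\[
\hat p_v=k_1(p_{e_1(v)})+k_2(p_{e_2(v)})+k_3(p_{e_3(v)}).
\]
Then $\hat p_v(u_j)=p_{e_j(v)}$, so $\hat p\in P$, and $h(\hat p)=\tau(\partial p)$.

Conversely, let $c\in P$ with $h(c)=\tau(\lambda)$. On the facet where the $j$-th coordinate is $1$, the cube $c_v$ vanishes except at $u_j$. So $c_v(u_j)\in L$ by (H1). Define $p\in L^E$ by $p_{e_j(v)}=c_v(u_j)$. The cubes $c_v$ and $\hat p_v$ agree outside $o$, and so they are equal, because $\gamma_{s+1}(\alpha)=0$. Hence $\lambda=\partial p$.

\medskip\noindent\emph{Property (P3).}
Let $U_e\subseteq V$ consist of the ends of $e$ and their neighbours. Let $\alpha_e\in\Con(\alg P)$ relate the families that have the same cubes at all vertices outside $U_e$, and put $\eta_e=h(\alpha_e)$. If $U_e\cap U_f=\emptyset$, then $\alpha_e\wedge\alpha_f=0$, and so $[\eta_e,\eta_f]=0$. Each $U_e$ has six vertices, and each vertex lies in at most nine of the sets $U_f$. So (P3) holds with $c=54$.

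\medskip\noindent\emph{Property (P2).}
Let $\zeta$ be the image under $h$ of coordinatewise congruence modulo $\mu$. It is abelian and relates all the tuples $h(\hat p)$. It remains to show that $(\hat p,\hat p')\in[\alpha_e,\alpha_e]$ when $p'=p+b\mathbf 1_e$. By applying the polynomial $x\mapsto d(x,\hat0,\hat p)$, we reduce this to the case $p=0$.

We first work in the algebra $\alg Q=\Cube_s(\alpha)$. Let $\kappa\in\Con(\alg Q)$ relate the cubes with the same value at $\bar1$. For $c\in Q$ and $z\in\{0,1\}^s$, let $c^z\in Q$ be the cube $x\mapsto c(x\vee z)$. The map $c\mapsto(c^z)_z$ is a homomorphism $\alg Q\to\alg Q^{\{0,1\}^s}$. If $c$ is a generator of $\alg Q$ that depends only on $x_i$, then $c^z=c$ for $z_i=0$, and $c^z$ is the constant $c(\bar1)$ for $z_i=1$. These two cubes are $\kappa$-related. So the map sends the generators, and hence all of $Q$, into $\Cube_s(\kappa)$. The image of $\delta_b$ has the value $\delta_b$ at the origin and $\delta_0$ elsewhere. By (H1) and (H2),
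\begin{equation}\label{eq:kappa}
(\delta_0,\delta_b)\in\gamma_s(\kappa)\le[\kappa,\kappa].
\end{equation}

Next we map $\alg Q$ into $\alg P$. Let $j$ be the colour of $e$. For $c\in Q$, let $\tilde c\in\Cube_{s+1}(\alpha)$ be $c$ copied in direction $j$. Define $g(c)_v$ as follows.
\begin{itemize}
\item If $v$ is an end of $e$, then $g(c)_v=\tilde c$.
\item Any other $v\in U_e$ is joined to the ends of $e$ by exactly one edge, because $G$ is simple and bipartite. Let $i\ne j$ be its colour. Then $g(c)_v$ has the value $\tilde c(u_i)$ where the $i$-th coordinate is $1$, and the value $c(\bar1)$ on the opposite facet.
\item If $v\notin U_e$, then $g(c)_v$ is the constant $c(\bar1)$.
\end{itemize}
These functions are cubes, and they satisfy the gluing conditions. Indeed, on an edge of colour $i$ that contains an end of $e$, both cubes have the value $\tilde c(u_i)$ at $u_i$. On any other edge of colour $i$, both have the value $c(\bar1)$ at $u_i$, since the colouring is proper. Every coordinate of $g(c)$ is a fixed coordinate of $c$, so $g\colon\alg Q\to\alg P$ is a homomorphism.

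The map $g$ sends $\kappa$ into $\alpha_e$. Hence it sends $\Cube_2(\kappa)$ into $\Cube_2(\alpha_e)$, and by (H1) it sends $[\kappa,\kappa]$ into $[\alpha_e,\alpha_e]$. Finally, $g(\delta_b)$ is $k_j(b)$ at the ends of $e$ and zero elsewhere, that is, $g(\delta_b)=\widehat{b\mathbf 1_e}$. So \eqref{eq:kappa} gives $(\hat0,\widehat{b\mathbf 1_e})\in[\alpha_e,\alpha_e]$, as required.
\end{proof}

When the whole algebra is supernilpotent, the linear lower bound is the right order.

\begin{proposition}\label{prop:linear}
If $\algA$ is a finite supernilpotent Mal'tsev algebra, then $\qw_{\algA}(n)=O(n)$.
\end{proposition}

\begin{proof}
Choose $s\ge2$ with $\gamma_s(1_{\algA})=0$. Let $R\le\algA^n$ be generated by $g_0,\dots,g_m$. We define $R$ by recursion on $m$. If $m<s$, then at most $|A|^s$ coordinates of $R$ are distinct as functions on $R$. So $R$ is defined by equalities and one subpower of arity at most $|A|^s$.

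Otherwise, partition $[m]$ into nonempty blocks $I_1,\dots,I_s$. For $z\in\{0,1\}^s\setminus\{\bar1\}$, let $R_z\subseteq R$ be generated by $g_0$ and the $g_l$ in the blocks $I_j$ with $z_j=1$. This list of generators is shorter. We claim that $R$ is defined by
\[
\exists(\bar y_z)_{z\ne\bar1}\ \Bigl(\bigwedge_{z\ne\bar1}R_z(\bar y_z)\ \wedge\ \bigwedge_{i=1}^n\bigl((y_{z,i})_{z\ne\bar1},\,x_i\bigr)\in\Cube_s(1_{\algA})\Bigr),
\]
where $x_i$ occupies the vertex $\bar1$. If the formula holds, then by (H3) a term computes $\bar x$ from the tuples $\bar y_z\in R$, so $\bar x\in R$. Conversely, let $\bar x=f(g_0,\dots,g_m)$ for a term $f$. Obtain $\bar y_z$ by substituting $g_0$ for the generators in the blocks $I_j$ with $z_j=0$. Then $\bar y_z\in R_z$, and in each coordinate $i$ we have applied $f$ to generators of $\Cube_s(1_{\algA})$. This proves the claim.

The only free variables in the definition of $R_z(\bar y_z)$ are those of $\bar y_z$. So successive levels of the recursion can alternate between two sets of $(2^s-1)n$ names. All atoms have bounded arity, and Lemma~\ref{lem:basis} completes the proof.
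\end{proof}

In the following corollary, rings are associative and have no unit in their signature.

\begin{corollary}\label{cor:groups}
Let $\algA$ be a finite group or a finite ring. Then $\qw_{\algA}$ is bounded if all Sylow subgroups of $\algA$ are abelian or, respectively, all nilpotent subrings of $\algA$ have zero multiplication. Otherwise $\qw_{\algA}(n)=\Omega(n)$, and if in addition $\algA$ is nilpotent, then $\qw_{\algA}(n)=\Theta(n)$.
\end{corollary}

\begin{proof}
Finite nilpotent groups and rings are products of nilpotent algebras of prime power order, and so they are supernilpotent \cite{AM}. The last sentence therefore follows from Theorem~\ref{thm:super} and Proposition~\ref{prop:linear}. By Lemma~\ref{lem:upper}, it remains to see that the stated conditions imply residual finiteness. For groups this is a theorem of Ol'shanskii \cite{Ols}; see also \cite{FM81}.

Suppose that $\algA$ is a ring and $\HSP(\algA)$ is not residually finite. By Theorem~\ref{thm:FM}, some factor of $\algA$ has ideals $0\ne M\subseteq N^2$ with $MN=NM=0$. Let $J$ be the radical of the ring $N$. Let $e\in N$ be an idempotent lifting the unit of $N/J$, with $e=0$ if $J=N$. Every $m=\sum_ix_iy_i\in M$, where $x_i,y_i\in N$, satisfies
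\[
m=m-em-me+eme=\sum_i(x_i-ex_i)(y_i-y_ie)\in J^2 .
\]
Thus $J^2\ne0$. Now $N$ is a homomorphic image of a subring of $\algA$, and the radical of that finite subring is nilpotent and maps onto $J$. So $\algA$ has a nilpotent subring with nonzero multiplication.
\end{proof}

\begin{corollary}\label{cor:four}
Every constraint language with few subpowers on at most three elements has bounded quantifier width. There is a language $\Gamma$ on four elements with a Mal'tsev polymorphism and $\qw_\Gamma(n)=\Theta(n)$.
\end{corollary}

\begin{proof}
On at most three elements the variety is residually finite, as explained in the proof of \cite[Corollary~4.7]{BK}. On four elements, take a relational basis of the nilpotent ring with additive group $\Z_4$ and multiplication $(x,y)\mapsto2xy$.
\end{proof}

\section{The subpower membership problem}\label{sec:smp}

An instance of $\SMP(\algA)$ consists of tuples $a_1,\dots,a_m,b\in A^n$, and asks whether $b$ lies in the subpower generated by the $a_i$. As observed in \cite[Section~5]{BK}, a negative answer is certified by a pp-formula that holds for all $a_i$ and fails for $b$. The width of such certificates has an algorithmic meaning.

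Let $\Gamma$ be a relational basis of $\algA$ and let $\mathbb A=(A;\Gamma)$. Let $c_1,\dots,c_n\in A^m$ be the columns of the matrix with rows $a_i$. The instance is positive if and only if there is a homomorphism of structures with constants
\begin{equation}\label{eq:hom}
(\mathbb A^m,c_1,\dots,c_n)\longrightarrow(\mathbb A,b_1,\dots,b_n).
\end{equation}
Local consistency methods test \eqref{eq:hom} by the existential $w$-pebble game. By Kolaitis and Vardi \cite{KV1,KV2}, Duplicator wins this game if and only if every pp-sentence with $w$ variables that holds on the left also holds on the right. We say that $w$ pebbles \emph{decide} the instance if Duplicator wins exactly when it is positive.

\begin{theorem}\label{thm:smp}
Let $\algA$ be a finite algebra with few subpowers. If $\HSP(\algA)$ is residually finite, then for each finite $\alg D\in\HSP(\algA)$ and each relational basis of $\alg D$, a fixed number of pebbles decides all instances of $\SMP(\alg D)$. Otherwise there is a finite $\alg D\in\HSP(\algA)$ for which, over any fixed relational basis, the instances of arity at most $n$ require $\Omega(n)$ pebbles.
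\end{theorem}

\begin{proof}
A pp-formula holds at the columns in the $m$-th power if and only if it holds at every $a_i$, that is, on the subpower $R$ that they generate. So $w$ pebbles decide the instances with these generators if and only if every $b\notin R$ is excluded by a formula of width at most $w$ that holds on $R$. Taking the conjunction over all such $b$, this means that $R$ has a definition of width at most $w$. The first assertion now follows from Lemma~\ref{lem:upper}(a). The second holds for the algebra $\alg D$ in the proof of Theorem~\ref{thm:main}.
\end{proof}

The left-hand side of \eqref{eq:hom} is exponentially large, so Theorem~\ref{thm:smp} concerns the correctness of local consistency and gives no efficient algorithm. Its dividing line is the hypothesis under which Bulatov, Mayr and Szendrei \cite{BMS} solved subpower membership in polynomial time.

\section{Discussion}\label{sec:disc}

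\subsection{Dependence on the encoding}

Condition (iii) of Theorem~\ref{thm:main} cannot be restricted to $\Gamma$ itself. We show this with an algebra that Bentz and Mayr \cite{BM} gave as an example in duality theory.

\begin{example}\label{ex:BM}
The algebra $\algA=(\Z_4;+,1,(2x_1\cdots x_m)_{m\ge1})$ has bounded quantifier width, but $\HSP(\algA)$ is not residually finite.
\end{example}

\begin{proof}
The algebra is not abelian, and congruence modulo $2$ is its least nonzero congruence and is central. So \eqref{eq:bad} holds with $\nu=1_{\algA}$.

Let $R\le\algA^n$. It is a subgroup of $\Z_4^n$ that contains the all-one tuple. Write $i\sim j$ if $r_i\equiv r_j\pmod2$ for all $r\in R$, and let $K$ be a class of $\sim$. For each $j\notin K$, some member of $R$ is odd on $K$ and even at $j$. Twice the product of these tuples lies in $R$, and it is $2$ on $K$ and $0$ elsewhere.

As a subgroup, $R$ is defined by the equations $\sum_ic_ix_i=0$ that it satisfies. In each of them the coefficients sum to $0$, and their sum over each class $K$ is even. The left-hand side is therefore a sum of forms $x_i-x_j$ with $i\sim j$ and of forms $2(x_i-x_1)$. Start with the running value $y=x_1$, add these forms one at a time by means of the relations
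\[
\{(y,y',u,v)\mid u\equiv v\ (\mathrm{mod}\ 2),\ y'=y+u-v\},\qquad\{(y,y',u,v)\mid y'=y+2(u-v)\},
\]
and require the final value to be $x_1$. Both relations are subgroups that contain the all-one tuple. Both force $y\equiv y'\pmod2$, and it follows that they are preserved by the operations $2x_1\cdots x_m$. The resulting formula has width two, holds on $R$, and implies the equation.
\end{proof}

Thus bounded quantifier width is not preserved by pp-bi-interpretations, whereas short definitions are \cite[Lemma~2.5]{BK}. It is not monotone in the language either. The group $\Z_4$, the ring from Corollary~\ref{cor:four}, and the algebra of Example~\ref{ex:BM} have increasing clones, and their quantifier widths are bounded, linear and bounded, in that order. In particular, the analogue of \cite[Question~6.2]{BK} for quantifier width has a negative answer, even for pp-definitions.

\subsection{Individual languages}

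We have not classified the individual languages with few subpowers that have bounded quantifier width. Such a classification would have to separate Example~\ref{ex:BM} from other generators of the same variety. We also do not know whether the gap in Corollary~\ref{cor:groups} holds in general.

\begin{question}
If $\Gamma$ has few subpowers, must $\qw_\Gamma(n)$ be either bounded or $\Omega(n)$?
\end{question}

Theorem~\ref{thm:super} gives a positive answer for Mal'tsev languages whose polymorphism algebra has a subalgebra with a nonabelian supernilpotent congruence, and Lemma~\ref{lem:upper} gives one in the residually finite case. Our matching upper bound $O(n)$ covers only supernilpotent Mal'tsev algebras.

\end{document}
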